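# Minibatch Bilevel Sharpness-Aware Minimization Has a Cubic Overhead: Matching Oracle Bounds at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) can be written as a bilevel problem whose lower level has a closed-form solution, the normalized minibatch gradient. We determine the cost of finding an $\varepsilon$-stationary point of this problem, including the Hessian term that standard SAM drops. We assume bounded and Lipschitz batch Hessians, bounded gradient variance, a fixed initial gap, and $\mathbb E\|g\|^{-p}\le\lambda^{-p}$ for the batch gradient $g$. For $p>3$, small $\lambda$ and $\varepsilon\lesssim\lambda^2$, the dimension-free oracle complexity is $\Theta(\lambda^{-3}\varepsilon^{-3})$, whereas ordinary training costs $O(\varepsilon^{-3})$. The lower bound covers randomized algorithms that observe derivatives of every order and reuse batches freely. For algorithms that query each batch a bounded number of times, $p=3$ is a threshold: the rate $\varepsilon^{-3}$ is attained up to logarithms at $p=3$ and is impossible for $2\le p<3$.

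## 1 Introduction

Many adversarial learning problems become manageable once the adversary is replaced by a simpler one. Liu, Liu, Mao, Yao and Zhang [1] develop this idea as a bilevel framework. Their main example is SAM [2], where the lower level maximizes a linear function over a ball. They argue that the Hessian term omitted by standard SAM should be kept. They also argue that the reformulation adds no complexity, because its lower level is solved by a formula.

**Difficulties in Bilevel SAM: Small Gradients.** That formula divides by the norm of a batch gradient. If this norm is about $\lambda$, moving the weights by $\lambda$ can move the perturbed point across the whole ball. The hypergradient can then have noise of order $\lambda^{-1}$ and smoothness constant of order $\lambda^{-2}$. Variance reduction pays the product of the two.

**Difficulties in Lower Bounds: One Loss at Both Levels.** It is not clear that this cost is necessary. The amplification is confined to a ball, while the usual hard instances need a long path. Moreover, one smooth loss defines both levels, so they cannot be designed separately. This leaves the following question:

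*Can any algorithm reach stationarity for bilevel SAM at the cost of ordinary training?*

In the worst case the answer is no, and we find the exact overhead at high accuracy.

**Contributions.** The assumptions are (A1)–(A4) below, with initial gap $\Delta$. Both lower bounds require $\lambda\le c$ and $\varepsilon\le c\min\{\lambda^2,\Delta^{-2}\}$ for an absolute constant $c$.

*Lower bound.* Every algorithm needs $\Omega(\Delta\lambda^{-3}\varepsilon^{-3})$ queries, even if all batch gradients have norm at least $\lambda$ (Theorem 4.1).

*Upper bound.* Gradients and Hessian-vector products attain this bound whenever an inverse moment of order $p>3$ is controlled (Theorem 4.2).

*Threshold.* For $2\le p<3$, algorithms that use each batch a bounded number of times need $\Omega(\Delta\lambda^{-p}\varepsilon^{-(9-p)/2})$ queries (Theorem 4.3).

## 2 Related work

**Sharpness-Aware Minimization.** Batchwise perturbations and the ascent-direction loss are studied in [2, 3, 4]. The convergence results in [5, 6] concern the iteration that drops the Hessian term. In particular, the lower bounds of Si and Yun [5] apply to that iteration only. Xie et al. [7] propose a different bilevel model of SAM. Fallah et al. [8] analyze differentiation through an unnormalized gradient step in meta-learning. We know of no earlier algorithm-independent bound for stationarity of the ascent loss.

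**Oracle Complexity.** Building on [9], Arjevani et al. [10] prove that $\varepsilon^{-3}$ is optimal for single-level problems under mean-square smoothness. This rate is attained in [14, 15]. Recent bilevel lower bounds [11, 12, 13] assume a strongly convex lower level, choose the two objectives separately, and allow only fresh first-order samples. They do not apply to our problem.

We borrow several ideas. Soft projections and smooth progress indicators come from [9, 10]. Passing only a bounded part of a long chain through the lower level appears in [11, 13]. Biased hypercube noise and change of measure are standard [16, 17], and our algorithm is a form of nested variance reduction [15]. The new ingredient is a construction that uses SAM's normalization to magnify a small region, and reuses that region for every step of a long path.

## 3 The Bilevel Objective and the Oracle Model

### 3.1 Preliminary on Minibatch SAM

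Let $\xi$ be a random batch with loss $L_\xi:\mathbb R^n\to\mathbb R$, gradient $g_\xi$ and Hessian $H_\xi$. As in the SAM algorithm of [1], the perturbation is computed from the current batch. With radius one, the problem is
$$
\min_\omega\ \Phi(\omega):=\mathbb E\,\varphi_\xi(\omega),\qquad \varphi_\xi(\omega):=L_\xi(\omega+\delta_\xi(\omega)),\qquad \delta_\xi(\omega)\in\arg\min_{\|\delta\|\le1}\{-\delta^\top g_\xi(\omega)\}.
$$
Thus $\delta_\xi=g_\xi/\|g_\xi\|$, and we set $\delta_\xi=0$ where $g_\xi=0$. Put $P=I-\delta_\xi\delta_\xi^\top$. Since $Pg_\xi=0$, the chain rule gives, wherever $g_\xi\neq 0$,
$$
\nabla\varphi_\xi(\omega)=g_\xi(\omega)+\Big(I+\frac{H_\xi(\omega)P}{\|g_\xi(\omega)\|}\Big)\big(g_\xi(\omega+\delta_\xi)-g_\xi(\omega)\big).\tag{1}
$$
Standard SAM omits the term containing $H_\xi$.

### 3.2 Assumptions and Algorithms

For $p\in[2,\infty]$, $\lambda\in(0,1]$ and $\Delta\ge1$, the class $\mathcal F_p(\lambda,\Delta)$ consists of the instances, in any dimension, with the following properties.

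- **(A1)** Every $H_\xi$ is $1$-Lipschitz and has norm at most $1$.
- **(A2)** $\mathbb E\|g_\xi(\omega)-\mathbb Eg_\xi(\omega)\|^2\le1$ for all $\omega$.
- **(A3)** $\mathbb E\|g_\xi(\omega)\|^{-p}\le\lambda^{-p}$ for all $\omega$. For $p=\infty$ this means $\|g_\xi(\omega)\|\ge\lambda$.
- **(A4)** $\Phi$ is finite and $\Phi(0)-\inf\Phi\le\Delta$.

The classes shrink as $p$ grows. Other fixed values of the radius and of the bounds in (A1)–(A2) change only constants, by rescaling.

Some condition like (A3) is needed. For the deterministic loss $\omega^2/2$ we have $|\Phi'|>1$ wherever $\Phi$ is differentiable. On the other hand, (A3) holds with $p=7/2$ and some $\lambda>0$ if a four-dimensional projection of $g_\xi(\omega)$ has a uniformly bounded density.

A *query* names a point and a batch, which may be fresh or previously drawn. It returns the value and all existing derivatives of that batch loss at that point. A randomized algorithm *solves* a class with $K$ queries if, on every instance, it makes at most $K$ queries and returns $\hat\omega$ with $\|\nabla\Phi(\hat\omega)\|\le\varepsilon$ with probability at least $1/2$. It is *$M$-streaming* if it queries no batch more than $M$ times.

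## 4 Algorithm and Complexity Bounds

Throughout, $c$ and $C$ denote positive absolute constants. Proofs are in the appendices.

**Lower Bound.** Our main result already holds on the smallest class.

**Theorem 4.1.** *Let $\Delta\ge1$, $\lambda\le c$ and $\varepsilon\le c\min\{\lambda^2,\Delta^{-2}\}$. Any algorithm that solves $\mathcal F_\infty(\lambda,\Delta)$ with $K$ queries satisfies*
$$K\ge c\,\Delta\lambda^{-3}\varepsilon^{-3}.$$

**Algorithm.** Fix an integer $J$, batch counts $n_0,\dots,n_J$ and the step length $\sigma=\lambda2^{-J}$. Write $k_i=2^i\lfloor k/2^i\rfloor$ and start from $\omega_0=0$. At iteration $k$, each level $i$ with $2^i\mid k$ draws $n_i$ fresh batches and stores the average of
$$
\nabla\varphi_\xi(\omega_{k_i})-\nabla\varphi_\xi(\omega_{k_{i+1}})\quad(i<J),\qquad\qquad\nabla\varphi_\xi(\omega_{k_J})\quad(i=J).
$$
Let $d_k$ be the sum of the $J+1$ stored vectors. Set $\omega_{k+1}=\omega_k-\sigma d_k/\|d_k\|$, staying in place if $d_k=0$. After $N$ iterations, return a uniformly random one of $\omega_0,\dots,\omega_{N-1}$. By (1), each batch needs at most four gradients and two Hessian-vector products.

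**Theorem 4.2.** *Let $\varepsilon\le1$. With suitable parameters, this $6$-streaming algorithm solves $\mathcal F_p(\lambda,\Delta)$ with*
$$
K=\begin{cases}O_p\big(\Delta(\lambda\varepsilon)^{-3}\big),&p>3,\\ O\big(\Delta(\lambda\varepsilon)^{-3}\log^2\frac2{\lambda\varepsilon}\big),&p=3,\\ O_p\big(\Delta(\lambda\varepsilon)^{-(6-p)}\big),&2\le p<3.\end{cases}
$$

**Threshold.** For streaming algorithms, the deterioration below $p=3$ cannot be removed.

**Theorem 4.3.** *Let $2\le p<3$, and let $\Delta,\lambda,\varepsilon$ be as in Theorem 4.1. Any $M$-streaming algorithm that solves $\mathcal F_p(\lambda,\Delta)$ with $K$ queries satisfies*
$$K\ge c\,M^{-1}\Delta\lambda^{-p}\varepsilon^{-(9-p)/2}.$$

**Comparison with the Penalty Residual.** Theorem 4.1 of [1] states rates arbitrarily close to $K^{-1/2}$ for the residual of a Moreau envelope penalty. That is a different measure, and our bounds do not contradict the statement. For example, the full-batch residual vanishes at $(\omega,\delta)=(\omega,0)$ whenever $\omega$ is stationary for the training loss.

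Our results show how much of such a rate can carry over to the hypergradient. For fixed $p>3$ and $\Delta$, small $\lambda$ and sufficiently large $K$, the best guarantee is $\Theta(\lambda^{-1}K^{-1/3})$. For the training loss $\mathbb EL_\xi$ with a fixed initial gap, (A1)–(A2) already give $O(K^{-1/3})$ [14].

## 5 The Hard Instance

### 5.1 A Long Path with a Bounded Workspace

We hide $T$ keys $u_1,\dots,u_T$ in the cube $\Sigma=\{\pm D^{-1/2}\}^D$. The *memory* is $x\in(\mathbb R^D)^T$. The *workspace* is $v=(a,b)\in\mathbb R^T\times(\mathbb R^D)^T$.

Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S'\le2$. Set
$$
\Gamma(t)=S(4t-2),\quad \psi(t)=1-S(4t-1),\quad m(t)=\int_0^tS(8t'-1)\,dt',\quad \chi(v)=1-S\Big(\frac{\|v\|}{11}-1\Big).
$$
Let $Q$ be the radial function with $Q(0)=0$ and radial derivative $\int_0^{\|v\|}(1-S(t-11))\,dt$. It equals $\|v\|^2/2$ for $\|v\|\le11$, and its slope lies in $[11,12]$ beyond that radius. Write
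$$
[x_j]=\sqrt{1+\|x_j\|^2},\quad \bar x_j=\frac{x_j}{[x_j]},\quad z_j=\langle u_j,\bar x_j\rangle,\quad\psi_j=\psi(z_j),\quad A_j=\psi_j\Big(1-S\Big(\sum_{i<j}\psi_i^2\Big)\Big).
$$
Let $\eta=10^{-3}$, $\nu=\eta^3/6$ and $c_0=\eta^3/100$. For $\zeta\in\Sigma^T$ define
$$
\begin{aligned}
G_\zeta(v)&=\chi(v)\sum_j\Gamma(a_j)\langle\zeta_j,b_j\rangle,\\
V_u(v,x)&=Q(v)-\chi(v)\sum_jA_j\big(a_j+\eta^2\langle\bar x_j,b_j\rangle\big)+\sum_j\big(\nu[x_j]-1000\,m(z_j)\big),\\
F_u&=V_u-\eta G_u.
\end{aligned}
$$
The first unfinished memory block $j$ switches on $a_j$. The term $G_u$ then pulls $b_j$ toward $u_j$, and $b_j$ pulls $x_j$ in the same direction. The term $m$ holds $x_j$ in place afterwards, so the workspace can be released.

**Lemma 5.1.**

*(i) $G_\zeta$ and its first three derivatives are bounded by $C$. So are $\nabla_vV_u$ and the second and third derivatives of $V_u$. Moreover, $\|\nabla_xV_u\|\le C\sqrt T$ and $V_u\ge-CT$.*

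*(ii) If $\|v\|\ge11$, then $\langle\nabla_vF_u,v\rangle\ge\|v\|$.*

*(iii) If $\|v\|<11$ and $\|\nabla F_u\|\le c_0$, then $z_j>1/2$ for every $j$.*

### 5.2 Realization by Batch Losses

Let $\omega=(\tau,y,X)$, where $\tau\in\mathbb R$ and $y,X$ have the dimensions of $v,x$. Fix a unit vector $e$ in the $y$-space and a scale $h\le10^{-3}$. Put
$$
l=\frac h{1000},\qquad y_0=\frac34he,\qquad v=\frac{y-y_0}l,\qquad x=\frac Xl,
$$
$$
\rho(y)=\sqrt{h^2+\|y\|^2},\qquad\Omega(y)=\rho(y)-\tfrac35\langle e,y\rangle-\tfrac45h,\qquad Z_s(y)=y+\frac{sy}{\rho(y)}\quad(s=\pm1).
$$
The function $\Omega$ is convex and attains its minimum $0$ at $y_0$. The map $Z_s$ will be SAM's perturbation. It magnifies the workspace to unit size.

**Lemma 5.2.** *Let $f$ be a smooth function supported in $\{\|v\|\le22\}$, and let $s=\pm1$. There is a smooth function $U$ with $\|U\|_{C^3}\le C\|f\|_{C^3}$ such that $U(Z_s(y))=f(v)$ whenever $\|y\|\le1/10$. It is supported in $Z_s(\{y:\|v\|\le22\})$, which lies in the shell of radii $1/2$ and $7/10$.*

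Let $U_{s,\zeta}$ be this function for $f=-\chi\Omega-c_1\eta G_\zeta$. The $C^3$ norm of $\chi\Omega$ in $v$ is $O(h)$. Hence we can fix absolute constants $c_1>0$ and $h_0\le10^{-3}$ such that $\|U_{s,\zeta}\|_{C^3}\le1/100$ for $h\le h_0$.

Choose $h$ and a probability $q$ with
$$
h\le h_0,\qquad h^3/2\le q\le1/2,\qquad\varepsilon\le c_2h^2,\qquad\varepsilon\Delta\le h,\tag{2}
$$
where $c_2$ is a small absolute constant. Set
$$
\alpha=\frac{2\varepsilon l}{c_0},\qquad\beta=\frac{2\alpha}{qc_1},\qquad T=\Big\lfloor\frac\Delta{\varepsilon h}\Big\rfloor .
$$
Then $\beta\asymp\varepsilon h/q$, and $\beta\le1$ by (2).

A batch draws a type, a uniform sign $s$ and a vector $\zeta\in\Sigma^T$, all independently. The coordinates of $\zeta$ are independent, and each agrees with the corresponding coordinate of $u$ with probability $(1+\beta)/2$. Thus $\mathbb E\zeta=\beta u$.

| Type | Probability | Loss |
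|---|---|---|
| lens | $q/2$ | $s\,(h\tau+Q(y))+U_{s,\zeta}(y)$ |
| wall | $q/2$ | $s\Lambda\tau+W(y)$ |
| memory | $1-q$ | $s\tau+\alpha V_u(v,x)/(1-q)$ |

Here
$$W(y)=-\tfrac35\langle e,y\rangle+(C_1+1)\int_0^{\|y-y_0\|}S(50t-2)\,dt,$$
and $C_1,\Lambda\ge1$ are absolute constants fixed in Appendix B.

Lens batches carry the noisy term $G_\zeta$. Wall batches exclude stationary points outside the workspace. Memory batches reveal nothing about a key until a query is already correlated with it.

**Lemma 5.3.** *Assume (2). There is an absolute constant $C_*\ge1$ such that the losses $L_\xi/C_*$ satisfy (A1), (A2) and (A4). For the losses $L_\xi$, every point with $\|\nabla\Phi(\omega)\|\le\varepsilon$ has $z_j>1/2$ for all $j$.*

**Lemma 5.4.** *Let $D=\lceil256\log(K+1)\rceil+1024$, and let $u$ be uniform on $\Sigma^T$. Suppose that an algorithm makes at most $K$ queries and, with probability at least $1/2$, outputs a point with $z_j>1/2$ for all $j$. Then its expected number of queries to lens batches is at least $cT/\beta^2$.*

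With $h\asymp\lambda$ and $q=1/2$, there are about $\Delta/(\lambda\varepsilon)$ keys, and each costs about $(\lambda\varepsilon)^{-2}$ queries. This is the source of the cube.

## 6 Conclusion

A closed-form lower level makes each hypergradient sample cheap, but it does not control how many samples are needed. For minibatch SAM under (A1)–(A4) with $p>3$, small $\lambda$ and high accuracy, the worst-case cost is $\Theta(\Delta\lambda^{-3}\varepsilon^{-3})$.

Three limitations remain. We do not determine the complexity for $\varepsilon\gg\lambda^2$. For $2\le p<3$ and streaming algorithms, we only place the exponent of $1/\varepsilon$ between $(9-p)/2$ and $6-p$. Finally, our hard instances correspond to batch size one or to fixed batches. Their individual losses are unbounded below, as $p=\infty$ forces, although the average loss is bounded below.

## A Convergence Analysis

Since the classes are nested, we may assume $p\le4$. Write $Y_\xi=\nabla\varphi_\xi$.

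**Lemma A.1.** *There is an absolute constant $C_2\ge1$ with the following properties. The function $\Phi$ is differentiable, $\nabla\Phi=\mathbb EY_\xi$ is $C_2\lambda^{-2}$-Lipschitz, and $Y_\xi(\omega)$ has variance at most $C_2\lambda^{-2}$. For $t=\|\omega-\omega'\|\le1$,*
$$\mathbb E\|Y_\xi(\omega)-Y_\xi(\omega')\|^2\le C_2\lambda^{-2}(t/\lambda)^{p-2}.$$

*Proof.* Let $\gamma=1/\|g_\xi\|$ and $\kappa=1+\gamma$, so that $\mathbb E\kappa^p\le(2/\lambda)^p$. By (1), $\|Y_\xi-g_\xi\|\le\kappa$. Together with (A2), this gives the variance bound.

The local Lipschitz constants of $\delta_\xi$, of $\gamma H_\xi P$ and of $g_\xi(\cdot+\delta_\xi)-g_\xi$ are at most $\gamma$, $\gamma+3\gamma^2$ and $2+\gamma$, respectively. Hence that of $Y_\xi$ is at most $3+4\gamma+4\gamma^2\le4\kappa^2$.

Let $\bar\kappa=\max\{\kappa(\omega),\kappa(\omega')\}$. If $t\le1/(2\bar\kappa)$, then $\kappa\le2\bar\kappa$ on the segment between the two points. In every case, $\|Y_\xi(\omega)-Y_\xi(\omega')\|\le t+2\bar\kappa$. So this difference is always at most $16\bar\kappa^2t$, and it is at most $3\bar\kappa$ when $t\le1$.

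The first estimate gives the Lipschitz bound for $\mathbb EY_\xi$. For $t\le1$, the two estimates bound the squared difference by
$$256\bar\kappa^2\min\{1,\bar\kappa t\}^2\le256\bar\kappa^pt^{p-2},$$
which gives the last claim.

Finally, the integral of $\kappa^2$ over a fixed segment has finite mean. A zero of the Lipschitz map $g_\xi$ on the segment would make this integral infinite. Thus almost surely there is no such zero. Fubini's theorem and continuity of $\mathbb EY_\xi$ now give $\nabla\Phi=\mathbb EY_\xi$. ∎

**Proof of Theorem 4.2.** Let $J$ be the least integer with $2^{-J}\le\lambda\varepsilon/(4C_2)$. Set
$$
t_i=2^{i-J},\qquad w_i=\frac{t_i^{(p-3)/2}}{\sum_{j=0}^Jt_j^{(p-3)/2}},\qquad n_i=\Big\lceil\frac{256C_2t_i^{p-2}}{w_i\lambda^2\varepsilon^2}\Big\rceil,\qquad N=\Big\lceil\frac{4\Delta}{\sigma\varepsilon}\Big\rceil.
$$
The two points used at level $i<J$ are within distance $\lambda t_i$. By Lemma A.1, the vector stored at any level $i\le J$ has conditional variance at most $w_i\varepsilon^2/256$.

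The conditional means telescope to $\nabla\Phi(\omega_k)$. Listed in order of computation, the errors are martingale differences. Hence $\mathbb E\|d_k-\nabla\Phi(\omega_k)\|\le\varepsilon/16$.

Smoothness gives
$$
\Phi(\omega_{k+1})\le\Phi(\omega_k)-\sigma\|\nabla\Phi(\omega_k)\|+2\sigma\|d_k-\nabla\Phi(\omega_k)\|+\tfrac12C_2\lambda^{-2}\sigma^2 .
$$
Summing yields $\mathbb E\|\nabla\Phi(\hat\omega)\|\le\varepsilon/4+\varepsilon/8+\varepsilon/8=\varepsilon/2$. Markov's inequality gives the success probability.

Since $N\ge2^J$, level $i$ is refreshed at most $2N/2^i\le C\Delta/(\lambda\varepsilon t_i)$ times. The number of batches is therefore at most
$$
C\Delta(\lambda\varepsilon)^{-2}+C\Delta(\lambda\varepsilon)^{-3}\Big(\sum_{i=0}^Jt_i^{(p-3)/2}\Big)^2 .
$$
The squared sum is $O_p(1)$ for $p>3$, equals $(J+1)^2$ for $p=3$, and is $O_p((\lambda\varepsilon)^{p-3})$ for $p<3$. ∎

## B Lower Bound Analysis

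### The Workspace Function

**Proof of Lemma 5.1.** (i) Call a map *tame* if its derivatives of orders one to three have absolutely bounded operator norms. Compositions of tame maps are tame, and so are products of bounded tame maps. A map acting on each block by a uniformly tame map is tame, because
$$\sum_j\prod_i\|d^{(i)}_j\|^2\le\prod_i\|d^{(i)}\|^2$$
for any directions $d^{(i)}$. Since $\|(\Gamma(a_j))_j\|\le2\|a\|$ and $\chi$ vanishes for $\|v\|\ge22$, the claims about $G_\zeta$ follow.

Let $\mathcal I=\{j:\sum_{i<j}\psi_i^2<1\}$. Then $\sum_{j\in\mathcal I}\psi_j^2\le2$, so $\|A\|\le\sqrt2$. The second factor in $A_j$ is tame, and it vanishes with all its derivatives unless $j\in\mathcal I$.

Apply Leibniz's rule to $(A_j)_j$ and $(A_j\bar x_j)_j$. Terms that differentiate $\psi_j$, respectively $\psi_j\bar x_j$, are bounded by the blockwise rule. The remaining term has $j$-th component at most $C\psi_j\mathbf 1_{j\in\mathcal I}$. So both maps are bounded and tame, and hence so is the middle term of $V_u$.

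The last sum in $V_u$ is block separable. Its summands are tame and at least $-1000$. This proves (i).

(ii) Write $F_u=Q-\chi R+(\text{a function of }x)$. The function $R$ vanishes at $v=0$. For $\|v\|\le22$,
$$\|\nabla_vR\|\le\sqrt2(1+\eta^2)+\eta(8\|b\|+2\|a\|)\le2.$$
Thus $\|\nabla_v(\chi R)\|\le2+44\cdot\frac2{11}=10$, while $Q$ has radial slope at least $11$.

(iii) Here $\chi=1$ locally, so
$$
\nabla_{x_j}F_u=\nu\bar x_j-\big(1000\,m'(z_j)+\pi_j\big)\nabla z_j-E_j,
$$
where
$$
\nabla z_j=\frac{u_j-z_j\bar x_j}{[x_j]},\qquad E_j=\eta^2A_j\frac{(I-\bar x_j\bar x_j^\top)b_j}{[x_j]},\qquad \pi_j=\psi'(z_j)\sum_i\frac{\partial A_i}{\partial\psi_j}\big(a_i+\eta^2\langle\bar x_i,b_i\rangle\big).
$$
We have $|\psi'|\le8$ and $\|\partial A/\partial\psi_j\|\le1+4\sqrt2\le7$. The vector of bracketed terms has norm at most $16$. So $|\pi_j|\le896$, and $\pi_j=0$ unless $1/4<z_j<1/2$.

Suppose $z_j\le1/2$, and test against $d=u_j-\bar x_j$, which has norm at most $2$. Then
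$$
\langle\nabla z_j,d\rangle=\frac{1-z_j-z_j^2+z_j\|\bar x_j\|^2}{[x_j]}.
$$
The numerator is at least $1/4$ if $z_j\ge0$, and at least $1-\|\bar x_j\|^2$ if $z_j<0$. Consequently, for every $\theta\ge6\nu$,
$$
\theta\langle\nabla z_j,d\rangle-\nu\langle\bar x_j,d\rangle=\theta\langle\nabla z_j,d\rangle+\nu(\|\bar x_j\|^2-z_j)\ge\nu/4.\tag{3}
$$
Indeed, if $\|\bar x_j\|^2\ge3/4$, the second term suffices. Otherwise $[x_j]\le2$, and the sum is at least $6\nu/8-\nu/2$.

First suppose $z_j\in[1/4,1/2]$. Then $m'(z_j)=1$ and $|\langle E_j,d\rangle|\le22/[x_j]\le88\langle\nabla z_j,d\rangle$. Applying (3) with $\theta=1000-896-88$ gives $\|\nabla F_u\|\ge\nu/8>c_0$. So no $z_j$ lies in this interval.

Now suppose that some $z_j<1/4$, and take the first such $j$. All earlier $\psi_i$ vanish, so $A_j=1$. Therefore
$$
\nabla_{b_j}F_u=b_j-\eta^2\bar x_j-\eta\Gamma(a_j)u_j,\qquad\partial_{a_j}F_u=a_j-1-\eta\Gamma'(a_j)\langle u_j,b_j\rangle .
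$$
The first identity gives $\|b_j-\eta\Gamma(a_j)u_j\|\le2\eta^2$, and hence $\|b_j\|\le3\eta$. The second then gives $|a_j-1|\le25\eta^2$, so $\Gamma(a_j)=1$.

It follows that $\|E_j-\eta^3\nabla z_j\|\le2\eta^4$. Since $\eta^3=6\nu$, inequality (3) yields
$$-\langle\nabla_{x_j}F_u,d\rangle\ge\nu/4-4\eta^4>2c_0,$$
a contradiction. ∎

### The Batch Losses

**Proof of Lemma 5.2.** Put $w=y/h$, so that $sZ_s=w/\sqrt{1+\|w\|^2}+shw$. On $\|w\|<2$, this map has bounded derivatives in $w$. Its Jacobian is symmetric with eigenvalues at least $5^{-3/2}-h>0.08$. It is therefore a diffeomorphism onto its image, and the first three derivatives of its inverse are absolutely bounded.

Define $U$ on this image by composing $f$ with the inverse, and extend it by zero. If $\|v\|\le22$, then $\|w\|\in[0.728,0.772]$, so $\|Z_s\|\in[0.5,0.7]$. If $\|w\|\ge2$ and $\|y\|\le0.1$, then $\|Z_s\|\ge2/\sqrt5-0.1>0.7$, and both sides of the required identity vanish. ∎

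**Proof of Lemma 5.3.** *Step 1: batches with a constant slope.* Consider a loss $s\Lambda'\tau+f$, where $f$ does not depend on $\tau$ and $\|\nabla^2f\|\le B\le\Lambda'$. The part of $\delta_\xi$ orthogonal to the $\tau$-axis has norm at most $\|\nabla f\|/\Lambda'$. By (1),
$$
\|\nabla\varphi_\xi-g_\xi\|\le2B\|\nabla f\|/\Lambda'.\tag{4}
$$
The left side is zero if $f$ is affine within distance $\|\nabla f\|/\Lambda'$ of the point.

*Step 2: lens batches.* For $\|y\|\le0.1$, the gradient is $s(h,y,0)$, and the perturbed $y$-coordinate is $Z_s(y)$. Hence
$$
\varphi_\xi=sh\tau+\frac{h^2+\|y\|^2}\rho+\frac s2\|y\|^2(1+\rho^{-2})-\chi\Omega-c_1\eta G_\zeta .
$$
Averaging over $s$ and $\zeta$ gives
$$
\mathbb E[\varphi_\xi\mid\text{lens}]=\rho-\chi\Omega-c_1\beta\eta G_u.\tag{5}
$$
For $\|y\|\ge0.05$, we have $\|g_\xi\|\ge0.04$, and the first two derivatives of the loss are bounded. So (1) gives $\|\nabla\varphi_\xi\|\le C_1$ for an absolute constant $C_1$. This fixes $W$.

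Now choose $\Lambda$ so large that (4) applies to wall batches with error at most $0.1$, and that $\|\nabla W\|/\Lambda\le0.01$.

*Step 3: confinement.* The function
$$\Psi=\mathbb E[\varphi_\xi\mid\text{lens}]+\mathbb E[\varphi_\xi\mid\text{wall}]+c_1\beta\eta G_u$$
depends only on $y$. We claim that it is constant on $\{\|v\|\le11\}$ and nondecreasing along rays from $y_0$. Let $t=\|y-y_0\|$.

- For $t\le0.03$, the wall error in (4) vanishes. By (5), $\Psi=(1-\chi)\Omega+\text{const}$. Both factors are nonnegative and nondecreasing along rays, and the first vanishes for $\|v\|\le11$.
- For $0.03\le t\le0.06$, we have $\chi=0$. The radial slope of $\rho$ is at least $(t-h)/(t+2h)\ge0.9$. The wall contributes at least $-0.6-0.1$.
- For $t\ge0.06$, the radial slope of $\Psi$ is at least $(C_1+1)-0.7-C_1>0$.

*Step 4: stationary points.* Memory losses have Hessian norm at most $C\alpha/l^2\le C\varepsilon/h$, so (4) applies with $\Lambda'=1$. Recall that $\alpha=qc_1\beta/2$. Taking gradients in the variables $(v,x)$, we obtain
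$$
\alpha^{-1}\nabla\Phi=\nabla F_u+\frac q{2\alpha}\nabla\Psi+\mathrm{err},\qquad\|\mathrm{err}\|\le\frac{C\varepsilon}h\|\nabla V_u\|\le Cc_2\big(1+\|\nabla_xF_u\|\big).
$$
If $\|\nabla_\omega\Phi\|\le\varepsilon$, the left side of the identity has norm at most $l\varepsilon/\alpha=c_0/2$. Its $x$-block gives $\|\nabla_xF_u\|\le c_0/2+\|\mathrm{err}\|$. For small $c_2$, this forces $\|\mathrm{err}\|\le c_0/2$. Therefore
$$\Big\|\nabla F_u+\frac q{2\alpha}\nabla\Psi\Big\|\le c_0 .$$
Step 3 and Lemma 5.1(ii) exclude $\|v\|\ge11$. So $\nabla\Psi=0$, and Lemma 5.1(iii) gives $z_j>1/2$ for all $j$.

*Step 5: regularity.* Lens and wall losses are tame. The first three derivatives of a memory loss are bounded by $1+C\varepsilon\sqrt T$, $C\varepsilon/h$ and $C\varepsilon/h^2$. These are all bounded by (2). In particular, $|\varphi_\xi-L_\xi|\le C$.

The training loss is $\mathbb EL_\xi=\frac q2(\mathbb EU_{s,\zeta}+W)+\alpha V_u$. Here $U_{s,\zeta}$ is bounded, $W$ is bounded below, and $\alpha T\le C\Delta$. So the training loss is at least $-C\Delta$ everywhere. At $\omega=0$, where $\|v\|=750$ and $x=0$, it is at most $C\Delta$.

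Dividing all losses by a large absolute constant $C_*$ leaves $\delta_\xi$ unchanged and gives (A1), (A2) and (A4). ∎

### The Information Bound

**Proof of Lemma 5.4.** We strengthen the oracle so that every query also reveals the type and sign of its batch. Consider a lens query whose $y$-coordinate is the image under $Z_s$ of a workspace point $v=(a,b)$ with $\|v\|\le22$. It additionally reveals $\zeta_j$ for every $j$ with $a_j\ge1/2$. There are at most $4\cdot22^2=1936$ such indices. The revealed information determines the answer to every lens or wall query.

Fix $j$. Call a query point or the output a *hit* if it has $z_j\ge1/8$. Stop the run at its first hit, before any answer is given. Let $N_j$ be the number of batches whose $\zeta_j$ has been revealed by the end of the stopped run. Let $\mathbb P$ be the joint law of $u$ and this run. By hypothesis, $\mathbb P(\text{hit})\ge1/2$.

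Let $\mathbb P_0$ be the corresponding law when $\zeta_j$ is instead uniform on $\Sigma$ in every batch. Both $\psi$ and $m$ are constant on $(-\infty,1/8]$. So before a hit, the memory answers are unchanged if $z_j$ is replaced by $0$ in $V_u$.

Under $\mathbb P_0$, the unstopped run with this replacement is independent of $u_j$. Hoeffding's inequality and a union bound give
$$\mathbb P_0(\text{hit})\le(K+1)e^{-D/128}\le e^{-D/256}.$$

Given $u$, the two experiments differ only in the law of each newly revealed $\zeta_j$. Each such vector contributes relative entropy at most $D\beta^2$, and a repeated observation contributes none. The chain rule and data processing yield
$$
D\beta^2\,\mathbb EN_j\ \ge\ \mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\ \ge\ \mathbb P(\text{hit})\log\frac1{\mathbb P_0(\text{hit})}-\log2\ \ge\ \frac D{1024}.
$$
The expectation is under the true law, so we may sum over $j$. Since $\sum_jN_j$ is at most $1936$ times the number of lens queries, the lemma follows. ∎

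### Proofs of the Lower Bounds

In both proofs, we build the instance for accuracy $\varepsilon'=C_*\varepsilon$ and divide its losses by $C_*$. The $\tau$-derivative shows that lens gradients then have norm at least $h/C_*$, and all other gradients have norm at least $1/C_*$.

An algorithm that solves the class succeeds for every $u$. By Lemmas 5.3 and 5.4, its expected number of lens queries is therefore at least
$$
c\,T\beta^{-2}\ \ge\ c\,\Delta q^2(\varepsilon h)^{-3}.\tag{6}
$$

**Proof of Theorem 4.1.** Take $h=C_*\lambda$ and $q=1/2$. The hypotheses give $\varepsilon\le c\lambda^2$ and $\varepsilon\Delta\le c\lambda$, so (2) holds for $\varepsilon'$. The instance belongs to $\mathcal F_\infty(\lambda,\Delta)$, and (6) is the claimed bound. ∎

**Proof of Theorem 4.3.** Take $h=\sqrt{\varepsilon'/c_2}$ and $q=(h/(C_*\lambda))^p$. For small $c$ we have $h\le C_*\lambda/2\le h_0$ and $C_*\lambda\le1$, so $h^3\le q\le1/2$. The condition $\varepsilon\le c\Delta^{-2}$ gives $\varepsilon'\Delta\le h$. Thus (2) holds for $\varepsilon'$. Moreover,
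$$\mathbb E\|g_\xi\|^{-p}\le\tfrac q2(C_*/h)^p+C_*^p=\tfrac12\lambda^{-p}+C_*^p\le\lambda^{-p},$$
so the instance belongs to $\mathcal F_p(\lambda,\Delta)$.

The algorithm draws at most $K$ batches, and each is a lens with probability $q/2$. An $M$-streaming algorithm therefore makes at most $MqK/2$ lens queries in expectation. By (6),
$$
K\ \ge\ \frac{c\,\Delta q}{M(\varepsilon h)^3}\ \ge\ c\,M^{-1}\Delta\lambda^{-p}\varepsilon^{-(9-p)/2}.\qquad∎
$$
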